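# Larger convergence radii and sharp error constants for an eighth order method under conditions on the first derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the local convergence theorem of Argyros, George and Erappa for an eighth order Jarratt-type method in Banach spaces. With one hypothesis fewer, we obtain a strictly larger radius and smaller error bounds. For a $p$-Hölder derivative, the order of the error bound rises from $1+p$ to $1+3p$, and we determine the best asymptotic constant valid in all Banach spaces. For a derivative with normalized Lipschitz constant $L$, the guaranteed radius rises from less than $0.12/L$ to $0.45/L$ in Banach spaces and to $0.55/L$ in Hilbert spaces. Both values exceed 70% of the best possible. For real equations with a globally Lipschitz derivative, the optimal radius is exactly $\frac{4}{\sqrt3}\sin\frac{\pi}{9}\,/L=0.78986\ldots/L$, which is larger than that of Newton's method.

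*2020 Mathematics Subject Classification.* 65J15, 65H05, 65H10.

*Key words and phrases.* Jarratt-type method, local convergence, optimal radius, Banach space.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $D\subset X$ be convex, and let $F:D\to Y$ be continuously Fréchet differentiable. We ask how close a starting point must be to a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

for the following iteration to converge, and how fast its error then decreases:

$$\begin{aligned}
r_n&=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=\tfrac13(x_n+2r_n),\\
A_n&=\tfrac12\big(3F'(z_n)-F'(x_n)\big),\\
u_n&=\tfrac12(x_n+r_n)-\tfrac12A_n^{-1}F(x_n),\\
v_n&=u_n-A_n^{-1}F(u_n),\qquad x_{n+1}=v_n-A_n^{-1}F(v_n).
\end{aligned}\tag{1.2}$$

The point $u_n$ is Jarratt's iterate [8]. The full scheme goes back to Cordero, Torregrosa and Vassileva [4], and Jaiswal [7] proved its semilocal convergence with order eight when $F'''$ is Lipschitz. The display of the method in [2] has misprints in $y_n$ and $u_n$; (1.2) is the method used in the proofs there.

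Argyros, George and Erappa [2, Theorem 2.1] proved local convergence using only $F'$. They assume a center condition, a modulus of continuity and a bound for $F'$. Related Jarratt-type methods are treated in the same spirit in [1]. The later papers [3, 6] recover the classical orders of such methods, but use derivatives up to the third. To our knowledge, [2] is the best published local result for (1.2) under conditions on $F'$ alone.

For Newton's method with a normalized $L$-Lipschitz derivative, the radius $2/(3L)$ is optimal [9, 11]; see [5] for majorant conditions and [10] for exact worst cases in one variable. For (1.2), the theorem of [2] gives less than $0.12/L$ when its center constant is also $L$, and its error bound is only quadratic.

We use two cancellations that the estimates of [2] lose. Jarratt's step contains the error of the two-point Radau quadrature rule, and $A_n$ approximates $F'(x^*)$, so the last two substeps contract near $x^*$. Theorem 2.1 and Proposition 2.2 improve the radius and the error bound of [2] for all admissible majorants. Theorem 2.3 shows that the new bound is asymptotically exact on each Hölder class. For Lipschitz derivatives, Theorem 2.5 gives the following information on the optimal radius.

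| Spaces | $L\times$ optimal radius |
|---|---|
| all Banach spaces | between $0.45$ and $0.635$ |
| all Hilbert spaces | between $0.55$ and $\sqrt3-1$ |
| the real line | exactly $\frac4{\sqrt3}\sin\frac\pi9=0.78986\ldots$ |

In the last row, the Lipschitz condition is assumed up to distance $1.44|x_0-x^*|$ from $x^*$. The exact constants in the first two rows remain open.

Section 2 contains the convergence analysis. Section 3 gives the operators that limit the radii and revisits the examples of [2].

## 2. Local convergence

Let $q_0,q:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and zero at $0$. Put $\rho_0=\sup\{t:q_0(t)<1\}$. For $0\le t<\rho_0$ define, omitting the argument $t$,

$$g_1=\frac{\int_0^1q(\theta t)\,d\theta}{1-q_0(t)},\qquad g_2=\frac{1+2g_1}{3},$$

$$b=\min\Big\{q\big(\tfrac23(1+g_1)t\big),\ q_0(t)+q_0(g_2t)\Big\},\qquad a=q_0(g_2t)+\frac b2,$$

$$k=\int_0^{3/4}q\big((|\theta-\tfrac13|+\tfrac23g_1)t\big)\,d\theta+\int_0^{1/4}q(\theta t)\,d\theta .$$

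Where $a<1$, define also

$$g_3=\frac{k+\frac34bg_1}{1-a},\qquad g_{i+1}=\frac{a+\int_0^1q_0(\theta g_it)\,d\theta}{1-a}\,g_i\quad(i=3,4).$$

These functions are continuous and nondecreasing. At $0$ they vanish, except that $g_2(0)=\frac13$. Hence

$$\rho=\sup\{t\in[0,\rho_0):a(t)<1\text{ and }g_i(t)<1\text{ for }1\le i\le5\}$$

is positive. We write $\bar U(x,t)$ for the closed ball and $e_n=\|x_n-x^*\|$. Throughout, $F(x^*)=0$ and $F'(x^*)$ has a bounded inverse.

**Theorem 2.1.** *Suppose that $e_0<\rho$, that $\bar U(x^*,e_0)\subset D$, and that for $x,y$ in this ball*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le q_0(\|x-x^*\|),\tag{2.1}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le q(\|x-y\|).\tag{2.2}$$

*Then (1.2) is well defined and $x_n\to x^*$. The distances of $r_n,z_n,u_n,v_n$ from $x^*$ are at most $g_i(e_n)e_n$ for $i=1,2,3,4$, respectively, and*

$$e_{n+1}\le g_5(e_n)\,e_n .$$

*Proof.* The method commutes with translations and is unchanged when $F$ is replaced by $F'(x^*)^{-1}F$. In all proofs we therefore take $x^*=0$, $Y=X$ and $F'(0)=I$. Consider one step from a point $x$ with $t=\|x\|\le e_0$. Drop the index $n$, call the new iterate $x_+$, and put $B=F'(x)$.

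By (2.1) and the Banach lemma, $\|B^{-1}\|\le1/(1-q_0(t))$. Since

$$Br=Bx-F(x)=\int_0^1\big(B-F'(\theta x)\big)x\,d\theta,$$

we get $\|r\|\le g_1t$. Therefore $\|z\|\le g_2t\le t$ and $\|x-z\|\le\frac23(1+g_1)t$. With $C=F'(z)$, conditions (2.1) and (2.2) give $\|C-B\|\le b$. From

$$A-I=(C-I)+\tfrac12(C-B)\tag{2.3}$$

we obtain $\|A-I\|\le a<1$, so $\|A^{-1}\|\le1/(1-a)$.

Next, $2Au=Ax+Ar-F(x)$. Adding $Bx-Br-F(x)=0$ to the right side gives

$$Au=\Big[\big(\tfrac34C+\tfrac14B\big)x-F(x)\Big]+\tfrac34(C-B)r.\tag{2.4}$$

The bracket equals

$$\int_0^{3/4}\big(C-F'(\theta x)\big)x\,d\theta+\int_{3/4}^1\big(B-F'(\theta x)\big)x\,d\theta.\tag{2.5}$$

Because $\|z-\theta x\|\le(|\theta-\frac13|+\frac23g_1)t$, its norm is at most $kt$. Thus $\|u\|\le g_3t$.

Finally, let $\Phi(y)=y-A^{-1}F(y)$. For $\|y\|\le t$,

$$A\Phi(y)=(A-I)y-\big(F(y)-y\big),\qquad \|F(y)-y\|\le\|y\|\int_0^1q_0(\theta\|y\|)\,d\theta.\tag{2.6}$$

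Applying this to $v=\Phi(u)$ and $x_+=\Phi(v)$ yields $\|v\|\le g_4t$ and $\|x_+\|\le g_5t$. By induction the iterates stay in the ball, and $e_n\le g_5(e_0)^ne_0\to0$. ∎

In [2] it is also assumed that $\|F'(x^*)^{-1}F'(x)\|\le q_1(\|x-x^*\|)$ with $q_1$ nondecreasing. Taking $x=x^*$ shows that $q_1\ge1$. We mark the functions of [2] with bars:

$$\bar g_3=\frac{1+4g_1}{3},\qquad \bar p=\frac{q_0(t)+3q_0(\bar g_3t)}2,$$

$$\bar g_4=g_1+\frac{3\big(q_0(t)+q_0(\bar g_3t)\big)\int_0^1q_1(\theta t)\,d\theta}{4(1-\bar p)(1-q_0(t))},\qquad
\bar g_{i+1}=\Big(1+\frac{\int_0^1q_1(\theta\bar g_it)\,d\theta}{1-\bar p}\Big)\bar g_i\quad(i=4,5).$$

The error bound there is $e_{n+1}\le\bar g_6(e_n)e_n$. Below its radius $\bar\rho$, which is finite, one has $q_0,\bar p,\bar g_6<1$.

**Proposition 2.2.** *For all admissible $q_0,q,q_1$, we have $\rho>\bar\rho$, and $g_5\le\frac5{27}\bar g_6$ on $[0,\bar\rho)$.*

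*Proof.* Let $t<\bar\rho$ and $\beta=q_0(t)+q_0(\bar g_3t)$. Since $q_1\ge1$, we have $1>\bar g_6\ge4\bar g_4\ge4g_1$. Hence $g_1<\frac14$, $\bar g_3<1$ and $3\beta<(1-\bar p)(1-q_0(t))$. Both $\bar p$ and $q_0(t)$ are at most $\beta$, so both are less than $\frac14$, and $\beta<\frac13$. As $g_2\le\bar g_3$, it follows that $b<\frac13$ and $a\le\bar p<\frac14$. Moreover,

$$k\le\Big(\int_0^{1/4}+\int_{1/6}^{1/2}+\int_{1/6}^{7/12}\Big)q(\theta t)\,d\theta\le\int_0^1q(\theta t)\,d\theta\le g_1,$$

as one sees by shifting the last two intervals to $[\frac14,\frac7{12}]$ and $[\frac7{12},1]$. Consequently $g_3\le\frac53g_1<\frac5{12}$, $g_4\le\frac23g_3$, and

$$g_5\le\tfrac23g_4\le\tfrac{20}{27}g_1\le\tfrac5{27}\bar g_6 .$$

Thus $q_0,a,g_1,\dots,g_5$ stay bounded away from $1$ on $[0,\bar\rho)$, and continuity gives $\rho>\bar\rho$. ∎

Now take $q_0(t)=q(t)=Lt^p$ with $L>0$ and $0<p\le1$. The bound of [2] is then of order $1+p$. For $t<\rho$, let $E(t)$ be the supremum of $e_1$ over all spaces, operators and starting points that satisfy the hypotheses of Theorem 2.1 with $e_0=t$. Put

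$$\kappa_p=\frac{(1/3)^{1+p}+(5/12)^{1+p}+(1/4)^{1+p}}{1+p},\qquad \alpha_p=\frac{1+2^{p-1}}{3^p}.$$

**Theorem 2.3.** *As $t\to0$,*

$$E(t)\sim t\,g_5(t)\sim\kappa_p\alpha_p^2L^3t^{1+3p}.$$

*In particular, $E(t)\sim\frac{25}{324}L^3t^4$ for $p=1$.*

*Proof.* By scaling, let $L=1$. We have $g_1,b=O(t^p)$, $a\sim\alpha_pt^p$ and $g_3\sim k\sim\kappa_pt^p$. The integrals in the definitions of $g_4$ and $g_5$ are $o(t^p)$, so $g_5\sim\kappa_p\alpha_p^2t^{3p}$. Theorem 2.1 gives $E(t)\le tg_5(t)$.

For the lower bound, put

$$M=F'(x/3),\qquad N=\tfrac12(3M-B)-I,\qquad K=\big(\tfrac34M+\tfrac14B\big)x-F(x).\tag{2.7}$$

The following estimates are uniform in $F$. Since $r=O(t^{1+p})$, we have $C-M=o(t^p)$, and hence $A-I=N+o(t^p)=O(t^p)$. By (2.4), $u=K+o(t^{1+p})=O(t^{1+p})$. Applying (2.6) twice gives

$$x_+=N^2K+o(t^{1+3p}).\tag{2.8}$$

Equip $\mathbb R^4$ with the norm $|\xi|+\max_j|\eta_j|$. For the given $t$, let

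$$F(\xi,\eta_1,\eta_2,\eta_3)=\big(\xi,\ \eta_1+\varphi(\xi),\ \eta_2+\psi(\xi+\eta_1),\ \eta_3+\psi(\xi+\eta_2)\big).$$

Here $\varphi(0)=\psi(0)=0$ and, with $c=(5t/12)^p-(t/4)^p$,

$$\varphi'(\sigma)=\min\{|\sigma-\tfrac t3|^p,\ |\sigma-t|^p+c\}-(\tfrac t3)^p,\qquad \psi'(\sigma)=|\sigma-\tfrac t3|^p-(\tfrac t3)^p .$$

Both derivatives vanish at $0$ and are $p$-Hölder with constant $1$. The functionals $\xi$ and $\xi+\eta_j$ have norm one, so (2.1) and (2.2) hold.

Take $x=(t,0,0,0)$. The minimum in $\varphi'$ is attained by its first term on $[0,3t/4]$ and by its second on $[3t/4,t]$. Hence $K$ has $\xi$-component $0$ and $\eta_1$-component

$$t\Big(\tfrac34\varphi'(t/3)+\tfrac14\varphi'(t)-\int_0^1\varphi'(\theta t)\,d\theta\Big)=-\kappa_pt^{1+p}.$$

Also $N(0,\eta_1,\eta_2,\eta_3)=-\alpha_pt^p(0,0,\eta_1,\eta_2)$. Thus $\|N^2K\|=\kappa_p\alpha_p^2t^{1+3p}$, and (2.8) finishes the proof. ∎

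We turn to the radius under the Lipschitz condition

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|.\tag{2.9}$$

For $0<c\le1$ and $\sigma\ge0$, write

$$\Psi_c(\sigma)=\frac{(1-c)\sigma+\sigma^2/2}{c}.$$

This function increases with $\sigma$ and decreases with $c$. Let

$$\tau=\tfrac4{\sqrt3}\sin\tfrac\pi9=0.789861\ldots,$$

which satisfies $3\tau^3-12\tau+8=0$ by the triple angle formula. Put

$$B_0=1-\tau=0.210138\ldots,\qquad A_0=\frac{2-3\tau^2}{2(1-\tau)}=0.305407\ldots$$

The cubic equation is equivalent to

$$(1-A_0)^2=2\tau A_0.\tag{2.10}$$

**Lemma 2.4.** *Let $f:\mathbb R\to\mathbb R$ satisfy $f(0)=0$ and $f'(0)=1$, with $f'$ Lipschitz with constant $1$. Then the step of (1.2) from $x=\tau$ is well defined, $|z|,|u|,|v|\le1.13$, and $|x_+|\le\tau$. Equality in the last estimate requires $f'(\tau)=1-\tau$.*

*Proof.* Keep the notation $B,C,A,\Phi$, and put $s=f(\tau)/B$. Then $r=\tau-s$, $z=\tau-\frac23s$ and

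$$u=\tau-\tfrac12\big(s+f(\tau)/A\big).$$

The hypotheses give $B\ge B_0$, $|f(y)-y|\le y^2/2$ and $f(\tau)\le\tau B+\tau^2/2$. In particular,

$$0.4779<f(\tau)<1.102,\qquad 0<s\le\tau+\frac{\tau^2}{2B}<2.2744,\qquad -0.7265<z<\tau.\tag{2.11}$$

We use two further facts repeatedly. If $0<c\le A\le1$, then $|\Phi(y)|\le\Psi_c(|y|)$. If $A>0$ and $0<y<2$, then $\Phi(y)<y$.

*Case 1: $A\ge0.7$.* We claim that $s+f(\tau)/A<3$. For $B\ge\frac12$, the two terms are less than $1.42$ and $1.58$. For $B_0\le B\le\frac12$, their sum is at most

$$\tau+\frac{\tau^2}{2B}+\frac{\tau B+\tau^2/2}{0.7},$$

which is convex in $B$ and less than $3$ at both endpoints. This proves the claim, and $|u|<\tau$ follows.

For $0<|y|<\tau$ we have $0<f(y)/(Ay)<1.395/0.7<2$, so $|\Phi(y)|<|y|$. Hence $|x_+|\le|v|\le|u|<\tau$.

*Case 2: $A<0.7$ and $z\ge0$.* Almost everywhere $|f''|\le1$, and $Br=\int_0^\tau\xi f''(\xi)\,d\xi$. Therefore

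$$B(r-0.2)=\int_0^\tau(\xi-0.2)f''(\xi)\,d\xi-0.2\le0.02+\tfrac12(0.59)^2-0.2<0 .$$

So $r<0.2$ and $z<0.397$. Put $d=C-A=\frac12(B-C)$, so that $d\le\frac12(\tau-z)$. Since $C\ge1-z$,

$$A\ge1-\tfrac12(\tau+z)>0.406.\tag{2.12}$$

Define

$$J=\int_0^\tau|\xi-z|\,d\xi=\tfrac12\tau^2-z(\tau-z),\qquad W=\frac{\tau\max\{d,0\}+J}{A}.$$

The inequality $f'(\xi)\le C+|\xi-z|$ gives $\Phi(y)\ge-W$ on $[0,\tau]$. As $u=\frac12(r+\Phi(\tau))$, we obtain

$$\tfrac12(r-W)\le u<\tfrac12(0.99-0.4779/0.7)<0.16 .$$

If $u\ge0$, then $|v|\le\Psi_{0.406}(0.16)<0.27$ and $|x_+|\le\Psi_{0.406}(0.27)<0.5$, as required. Assume now that $u<0$. We show that

$$W<\tau,\qquad |u|<0.47,\qquad |v|<\tau.\tag{2.13}$$

If $z\ge0.3$, then $J<0.165<\tau-\tau^2$. By (2.12),

$$AW<\tfrac12\tau(\tau-z)+\tau-\tau^2\le A\tau .$$

Here $r>0$, so $|u|<\tau/2<0.395$ and $|v|\le\Psi_{0.406}(0.395)<0.771$.

If $z<0.3$, use $(A+3d)s=f(\tau)\le(A+d)\tau+J$. Since $r=\frac12(3z-\tau)<0.056$, this gives

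$$\tfrac12d\,(7\tau-9z)\le Ar+J<0.04+J .$$

The convex quadratic $0.04+J-0.075(7\tau-9z)$ is negative at $z=0$ and at $z=0.3$. Thus $d<0.15$, and $A>0.85-z>0.55$. Also $J\le0.312-0.48z$, so

$$W\le\frac{0.4305-0.48z}{0.85-z}<0.53 .$$

Since $r\ge-\tau/2$, we get $|u|<0.47$ and $|v|\le\Psi_{0.55}(0.47)<0.59$. This proves (2.13).

Now $f(u)/u\ge1-|u|/2>0.7>A$, so $v>0$. Therefore $-\tau<-W\le x_+<v<\tau$.

*Case 3: $A<0.7$ and $z<0$.* Here $s>\frac32\tau$, so $B<\tau$ by (2.11). From $C\ge1+z$ and (2.11),

$$A\ge m(B):=\tfrac12\big(3+\tau-B-\tau^2/B\big).$$

The function $m$ is concave, increases on $(0,\tau]$, and satisfies $m(B_0)=A_0$ and $m(0.3)>0.705$. Hence $B<0.3$. The concave function $m(B)-A_0B/B_0$ vanishes at $B_0$ and is positive at $0.3$. It follows that $A\ge A_0B/B_0$, and so

$$A\ge A_0,\qquad \mu:=B/A<0.6881,\qquad 0<B+\tau-A\le1-A_0.\tag{2.14}$$

Moreover, $A=A_0$ forces $B=B_0$.

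Put $h=-u=\frac12s(1+\mu)-\tau$. We have $h>0$, because $s+f(\tau)/A>0.4779\,(1/0.3+1/0.7)>2\tau$. Also

$$h-|z|=s\big(\tfrac\mu2-\tfrac16\big)<0.4035,$$

so $h<1.13$. Integrate $f'(-\xi)\le C+\big|\xi-|z|\big|$ over $[0,h]$ and use $C/A-1=(\mu-1)/3<-0.1039$. This gives

$$v\le-0.1039\,h+\frac1{A}\int_0^h\big|\xi-|z|\big|\,d\xi .$$

If $h\le|z|$, then $v\le z^2/(2A_0)<0.87$. Otherwise $v\le\chi(|z|)+\chi(h-|z|)$, where $\chi(\sigma)=\sigma^2/0.6108-0.1039\,\sigma$. The function $\chi$ is convex, vanishes at $0$, and is positive at $0.4035$ and $0.7265$. In either case, therefore,

$$v\le\chi(0.7265)+\chi(0.4035)<1.014 .$$

There are three possibilities for $v$.

(a) Suppose $v<0$. Since $v\ge h\big((1-h/2)/A-1\big)$, we must have $A>1-h/2>0.435$. Also $|v|\le1.13\,(1-0.435/0.7)<0.43$. Hence $|x_+|\le\Psi_{0.435}(0.43)<0.772$.

(b) Suppose $0\le v\le\tau$. Then $x_+<\tau$. On $[0,\tau]$ we have $f'(\xi)\le B+\tau-\xi$, so (2.14) and (2.10) give

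$$-x_+\le\frac{(B+\tau-A)v-v^2/2}{A}\le\frac{(B+\tau-A)^2}{2A}\le\frac{(1-A_0)^2}{2A_0}=\tau .$$

Equality forces $A=A_0$, and hence $B=B_0$.

(c) Suppose $v=\tau+w$ with $0<w<0.225$. Then $x_+\le v-(v-v^2/2)/0.7<0.3$. From $f(v)\le f(\tau)+Bw+w^2/2$ we obtain

$$-x_+\le s\mu-\tau-(1-\mu)w+\frac{w^2}{2A}\le0.7753-0.3119\,w+\frac{w^2}{0.6108}.$$

The right side is convex and less than $0.789$ at $w=0$ and $w=0.225$. So $|x_+|<\tau$. ∎

**Theorem 2.5.** *Suppose that $\bar U(x^*,\lambda e_0)\subset D$ and that (2.9) holds on this ball. Then (1.2) is well defined and converges to $x^*$, with $e_{n+1}<e_n$ whenever $e_n>0$, in each of the following situations:*

1. *$X$ is a Banach space, $\lambda=1$ and $Le_0\le0.45$;*
2. *$X$ is a Hilbert space, $\lambda=1$ and $Le_0\le0.55$;*
3. *$X=Y=\mathbb R$, $\lambda=1.44$ and $Le_0<\tau$.*

*Conversely, there are operators satisfying (2.9) on the whole space for which the method breaks down or cycles from a point with $Le_0<0.635$ in $(\mathbb R^3,\|\cdot\|_1)$, with $Le_0=\sqrt3-1$ in the Euclidean plane, and with $Le_0=\tau$ in $\mathbb R$.*

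*Proof.* The converse statements are Examples 3.1–3.3.

(1) Take $q_0(t)=q(t)=Lt$. At $Lt=0.45$ we have

$$g_1<0.41,\quad g_2<0.61,\quad a<0.485,\quad g_3<0.582,\quad g_4<0.693,\quad g_5<0.86 .$$

So $\rho>0.45/L$, and Theorem 2.1 applies.

(2) The substitution $F(y)\mapsto F(cy)/c$ preserves the method up to scale and multiplies the Lipschitz constant by $|c|$. It is therefore enough to treat one step with $\|x\|=t=0.55$ and Lipschitz constant at most $1$.

Put $R=\|r\|$ and $\gamma=\operatorname{Re}\langle x,r\rangle$. As in Theorem 2.1, $R\le t^2/(2(1-t))<0.3362$, so $\|z\|<t$. The map $H(\theta)=F'(\theta x)$ is $t$-Lipschitz. Integration by parts gives the Riemann–Stieltjes formula

$$r=Bx-F(x)-(B-I)r=\int_0^1dH(\theta)\,(\theta x-r).$$

By the Cauchy–Schwarz inequality,

$$R^2\le t^2\int_0^1\|\theta x-r\|^2d\theta=t^2\big(\tfrac13t^2-\gamma+R^2\big).$$

Hence $2\gamma\le0.2017-4.61R^2$. Together with (2.3), this yields

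$$\|A-I\|^2\le\tfrac19\big(\|x+2r\|+\|x-r\|\big)^2\le\tfrac29\big(2t^2+2\gamma+5R^2\big)<0.435^2 .$$

It also yields $\|x+r\|^2\le0.5042-3.61R^2$, so $R\|x+r\|\le0.5042/3.8<0.1327$.

In the notation (2.7), identity (2.4) reads

$$Au=K+\tfrac34(C-M)(x+r)-\tfrac34(B-M)r .$$

The splitting (2.5), with $M$ in place of $C$, gives $\|K\|\le\frac{25}{144}t^2$. Thus

$$\|Au\|\le\tfrac{25}{144}t^2+\tfrac12R\|x+r\|+\tfrac12tR<0.2114,$$

and $\|u\|<0.375$. By (2.6), $\|v\|\le\Psi_{0.565}(0.375)<0.414$ and $\|x_+\|\le\Psi_{0.565}(0.414)<0.48$. Undoing the scaling, we get $e_{n+1}\le\frac{48}{55}e_n$.

(3) Extend $F'$ by constants outside the given interval. For $0<|x|<\tau/L$, apply Lemma 2.4 to $f(y)=F(cy)/c$ with $c=x/\tau$. The Lipschitz constant of $f'$ is less than $1$, so $f'(\tau)>1-\tau$. Hence the step from $x$ is defined and $|x_+|<|x|$. All evaluation points have modulus at most $1.13|x|/\tau<1.44|x|$, so the extension is never used.

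The errors therefore decrease to a limit $\ell$. If $\ell>0$, a subsequence of the iterates converges to a point $x$ with $|x|=\ell$. Continuity of $x\mapsto x_+$ then gives $|x_+|=\ell$, a contradiction. ∎

**Remark 2.6.** (a) For $q_0(t)=q(t)=Lt$ and the most favorable choice $q_1\equiv1$, one finds $\bar g_6(0.12/L)>1.1$. The radius of [2] is therefore less than $0.12/L$.

(b) Remark 2.2(a) of [2] asserts that the radius of (1.2) exceeds Newton's, although the radius defined there is at most Newton's by construction. For the optimal radii under a global condition (2.9), the assertion is true on the real line and false in Banach spaces, since $0.635<\frac23<\tau$.

(c) Theorem 2.3 concerns the worst case over a Hölder class. It does not conflict with order eight for smooth operators.

## 3. Numerical examples

In the first three examples $x^*=0$, $F'(0)=I$ and $L=1$. Other values of $L$ follow by scaling.

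**Example 3.1.** Exhibiting a two-cycle of an odd function is the classical way to prove optimality for Newton's method [5, 11]. For (1.2), let $f$ be odd, with

$$f'(\xi)=1-|\xi|\quad(|\xi|\le\tau),\qquad f'(\xi)=1-\tau+\sigma(|\xi|-\tau)\quad(|\xi|>\tau),$$

where $0\le\sigma\le1$. Starting from $x=\tau$, we get $z=-0.7263\ldots$, $A=A_0$ and $u=-1.1297\ldots$, all independent of $\sigma$. The next point is affine in $\sigma$:

$$v=0.6689\ldots+(0.1891\ldots)\,\sigma .$$

Choose $\sigma\in(0,1)$ so that $v=1-A_0=0.6945\ldots$. Then $f(v)=v-v^2/2$, and (2.10) gives

$$x_+=-\frac{(1-A_0)^2}{2A_0}=-\tau .$$

By oddness, $x_n=(-1)^n\tau$ for all $n$.

**Example 3.2.** On $\mathbb C=\mathbb R^2$, let $F(w)=w-\frac12\bar w^2$, so that $F'(w)h=h-\bar w\bar h$. Since $F'$ is affine and $\frac12(3z-x)=r$, we have $A=F'(r)$. For $x=\sqrt3-1$ we get $r=-x^2/(2(1-x))=-1$. Then $Ah=h+\bar h$, and $A$ is singular.

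**Example 3.3.** On $(\mathbb R^3,\|\cdot\|_1)$, let

$$F(\xi,\eta,\zeta)=\big(\xi-\xi\zeta,\ \ \eta-\xi\eta+\tfrac12\xi^2,\ \ \zeta-\eta\zeta+\tfrac12\eta^2+\tfrac12\zeta|\zeta|\big).$$

Its derivative is

$$F'=\begin{pmatrix}1-\zeta&0&-\xi\\ \xi-\eta&1-\xi&0\\ 0&\eta-\zeta&1-\eta+|\zeta|\end{pmatrix}.$$

Each column is $1$-Lipschitz in the $\ell^1$ norm, so (2.9) holds with $L=1$.

Take $x_0=(t,0,0)$ with $0\le t\le0.635$, and put $R=t^2/(2(1-t))$. Then $r_0=(0,R,0)$. Also $A_0=F'(r_0)$, because $F'$ is affine on the plane $\zeta=0$; here $A_0$ denotes the operator in (1.2). Direct substitution gives

$$u_0=(0,0,\omega_1),\qquad v_0=(0,0,-\omega_2),\qquad x_1=(0,0,\omega_3),$$

where $\omega_1=R^2/(2(1-R))$ and $\omega_{j+1}=\Psi_{1-R}(\omega_j)$. The number $\omega_3$ is continuous in $t$ and vanishes at $t=0$. At $t=0.635$ it equals $1.017\ldots$. Hence $x_1=(0,0,1)$ for some $t<0.635$. The first row of $F'(0,0,1)$ is zero, so the method breaks down.

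**Example 3.4.** We return to the three test problems of [2], keeping the majorants $q_0,q$ used there.

| Problem | $q_0(t)$, $q(t)$ | Radius reported in [2] | Radius obtained here |
|---|---|---|---|
| system in $\mathbb R^3$ | $(e-1)t$, $e^{1/(e-1)}t$ | $0.161725$ | $0.251$; $0.307$ in the Euclidean norm |
| integral equation in $C[0,1]$ | $7.5t$, $15t$ | $0.0292235$ | $0.042$ |
| $x^3\ln x^2+x^5-x^4=0$, $x^*=1$ | $147t$, $147t$ | $0.000353272$ | $0.00537$ |

The first row follows from parts (1) and (2) of Theorem 2.5, and the third from part (3). The second follows from Theorem 2.1, since at $t=0.042$ we have $g_1=a<0.46$, $g_2<0.64$, $g_3<0.81$, $g_4<0.87$ and $g_5<0.96$.

The first two values reported in [2] were computed with $q_1(0)=0$, which its hypotheses exclude. With an admissible $q_1$, those radii fall below $0.07$ and $0.013$, respectively.
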